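\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,bm,mathrsfs}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Consistency of PanIC: an elementary proof by bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information criteria select a model by adding a penalty to its minimum
empirical risk. The PanIC theorem of Nguyen states that a broad class of
such criteria is consistent whenever the parameter spaces are compact and
the losses are Lipschitz, with finite second moments. Its proof rests on a
functional central limit theorem and an infinite-dimensional delta method.
We give a short, self-contained proof under the same assumptions. The
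parameter space is halved repeatedly, and each time we keep the half with
the smaller expected minimum empirical risk. The cost of a cut is controlled
by the variance of one real random variable, and the costs form a geometric
series. The argument also gives an explicit finite sample bound on the
probability of selecting the wrong model.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bm{X},\bm{X}_1,\bm{X}_2,\dots$ be independent and identically
distributed (IID) random variables on $(\Omega,\mathcal{F},\Pr)$, with
values in $\mathbb{X}\subset\mathbb{R}^d$, and write $[m]=\{1,\dots,m\}$.
We are given \emph{hypotheses} $\mathscr{H}_1,\dots,\mathscr{H}_m$, listed
in order of complexity. The \emph{models} in $\mathscr{H}_k$ are indexed by
$\bm{\theta}\in\mathbb{T}_k\subset\mathbb{R}^{q_k}$, and each has a
measurable \emph{loss} $\ell_k(\cdot;\bm{\theta}):\mathbb{X}\to\mathbb{R}$.
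Its \emph{empirical} and \emph{expected risks} are
\[
R_{k,n}(\bm{\theta})=\frac1n\sum_{i=1}^n\ell_k(\bm{X}_i;\bm{\theta})
\quad\text{and}\quad
r_k(\bm{\theta})=\E\,\ell_k(\bm{X};\bm{\theta}),
\]
and we denote their minima by
\[
V_{k,n}=\min_{\bm{\theta}\in\mathbb{T}_k}R_{k,n}(\bm{\theta})
\quad\text{and}\quad
r_k^*=\min_{\bm{\theta}\in\mathbb{T}_k}r_k(\bm{\theta}).
\]
The target of \emph{model selection} is the least complex of the best
hypotheses, whose index is $k^*=\min\arg\min_{k\in[m]}r_k^*$. Given possibly
random \emph{penalties} $P_{k,n}$, an \emph{information criterion} estimates
$k^*$ by
\begin{equation}\label{eq:IC}
\hat K_n=\min\underset{k\in[m]}{\arg\min}\,\{V_{k,n}+P_{k,n}\},
\end{equation}
and it is called \emph{consistent} if
\begin{equation}\label{eq:consistent}
\lim_{n\to\infty}\Pr(\hat K_n=k^*)=1.
\end{equation}

Criteria of this form go back to \citet{Akaike} and \citet{Schwarz}. General
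conditions for (\ref{eq:consistent}) were found by \citet{SinWhite} and
\citet{Baudry}, for smooth losses with nondegenerate minimisers. The main
theorem of \citet[Thm.~1]{Nguyen} dispenses with both smoothness and
uniqueness, for a class of criteria named \emph{PanIC}. It was later applied
to regularised regression by \citet{ZhangNguyen}.

The difficulty of that theorem lies in the estimate
\begin{equation}\label{eq:rate}
V_{k,n}-r_k^*=O_{\Pr}(n^{-1/2}),
\end{equation}
to which we know three routes. Firstly, \citet{Nguyen} takes it from the
limit law in \citet[Thm.~5.7]{Shapiro}, which combines a central limit
theorem in a space of continuous functions with a directional delta method.
\citet{Westerhout} develop this approach in greater generality. Secondly,
one can bound $\sup|R_{k,n}-r_k|$ by an entropy inequality, such as
\citet[Ex.~19.7 and Cor.~19.35]{Vaart}, whose proof involves chaining,
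truncation and exponential tail bounds. Related uniform bounds are applied
to optimal values by \citet{Oliveira}, \citet{Banholzer} and \citet{NWG}.
Thirdly, one can symmetrise and then apply the vector contraction inequality
of \citet{Maurer}. That inequality is in turn derived from a Khintchine-type
bound, a comparison lemma for suprema, and an induction over the sample.

We prove (\ref{eq:rate}) without any of these tools, by following the
expected minimum of $R_{k,n}$ along a single nonrandom sequence of shrinking
boxes. Beyond the inequalities of Jensen and Markov, we need only a weak
form of the variance inequality of \citet{EfronStein} and \citet{Steele},
whose three-line proof is included.

Several ingredients are familiar. Keeping the worst piece of a subdivided
region is the device of Goursat's proof of Cauchy's theorem, and bounds on
an expected minimum through means and variances are classical (see
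\citealp{Aven}). Summation over dyadic scales comes from the chaining method
of Kolmogorov and \citet{Dudley}, and expected extrema over subsets guide
the partitioning scheme of \citet{Talagrand}. Our contribution is to combine
them into a proof that uses only second moments; we are not aware of an
earlier appearance of this argument.

Section~\ref{sec:main} states the results, Section~\ref{sec:example}
evaluates the constants in an example, and Section~\ref{sec:discussion}
comments on the scope of the method. The complete proofs are in the
Appendix.

\section{Main results}\label{sec:main}

The following conditions, imposed for every $k\in[m]$, are those of
\citet{Nguyen}.
\begin{description}
\item[A1] The set $\mathbb{T}_k$ is compact, and
$\ell_k(\bm{X};\bm{\tau}_k)$ is square integrable for some
$\bm{\tau}_k\in\mathbb{T}_k$.
\item[A2] For some measurable $\mathfrak{C}_k\ge0$ with
$\sigma_k^2=\E\{\mathfrak{C}_k(\bm{X})^2\}<\infty$, and all $\bm{x}$ outside
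a null set of the law of $\bm{X}$,
\[
|\ell_k(\bm{x};\bm{\theta})-\ell_k(\bm{x};\bm{\tau})|
\le\mathfrak{C}_k(\bm{x})\|\bm{\theta}-\bm{\tau}\|
\qquad(\bm{\theta},\bm{\tau}\in\mathbb{T}_k).
\]
\end{description}
We discard the null set. Changing the norm only rescales $\mathfrak{C}_k$,
so we take $\|\cdot\|$ to be the maximum norm. Let $D_k>0$ be the side
length of a closed axis-parallel cube containing $\mathbb{T}_k$.

Every loss is bounded in absolute value by the square integrable function
$|\ell_k(\cdot;\bm{\tau}_k)|+D_k\mathfrak{C}_k$. The minimum of $R_{k,n}$
over a nonempty compact subset of $\mathbb{T}_k$ is an infimum over a
countable dense set, and is therefore a square integrable random variable.
Moreover, $r_k$ is Lipschitz, so we may fix a minimiser $\bm{\theta}_k^*$
and put $s_k^2=\Var\ell_k(\bm{X};\bm{\theta}_k^*)<\infty$.

\begin{lem}\label{lem:mean}
For IID data satisfying A1 and A2, and for all $k\in[m]$ and
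$n\in\mathbb{N}$,
\[
\E|V_{k,n}-r_k^*|\le\frac{M_k}{\sqrt n},
\quad\text{where}\quad M_k=2q_kD_k\sigma_k+s_k.
\]
\end{lem}

\begin{rem}
The idea is as follows. Cut a parameter set of diameter $\delta$ into two
pieces. Changing one observation moves the minima over the two pieces by
nearly the same amount, so their \emph{difference} has standard deviation
$O(\delta/\sqrt n)$. One piece can therefore be discarded, before seeing the
data, at an expected cost of $O(\delta/\sqrt n)$. Only one piece survives
each cut, so there is no union bound over a growing net and no need for
exponential tail bounds.
\end{rem}

\subsection{PanIC}

The criterion (\ref{eq:IC}) is a PanIC when its penalties have the following
properties, as $n\to\infty$.
\begin{description}
\item[B1] For every $k\in[m]$, the penalties $P_{k,n}$ are positive and tend
to zero in probability.
\item[B2] For all $k<l$ in $[m]$, the scaled gap
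$\sqrt n\,(P_{l,n}-P_{k,n})$ tends to $+\infty$ in probability.
\end{description}

\begin{thm}[{\citealp[Thm.~1]{Nguyen}}]\label{thm:main}
For IID data, conditions A1, A2, B1 and B2 imply that the criterion
(\ref{eq:IC}) is consistent, in the sense of (\ref{eq:consistent}).
\end{thm}

\begin{rem}
The divergence in B2 may be arbitrarily slow. It thus matters that
Lemma~\ref{lem:mean} has no logarithmic factor. The usual union bound over a
single grid gives the rate $\sqrt{\log n/n}$, which is not enough for
Theorem~\ref{thm:main}.
\end{rem}

\begin{rem}
Suppose that the penalties are nonrandom and that
\[
\gamma_{k,n}=r_k^*-r_{k^*}^*+P_{k,n}-P_{k^*,n}
\]
is positive for every $k\ne k^*$, as it is for large $n$ under B1 and B2.
For such $k$, the event $\hat K_n=k$ forces
$|V_{k,n}-r_k^*|+|V_{k^*,n}-r_{k^*}^*|\ge\gamma_{k,n}$. Hence
Lemma~\ref{lem:mean} and Markov's inequality give
\begin{equation}\label{eq:finite}
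\Pr(\hat K_n\ne k^*)\le
\sum_{k\ne k^*}\frac{M_k+M_{k^*}}{\sqrt n\,\gamma_{k,n}}.
\end{equation}
\end{rem}

\section{Example application}\label{sec:example}

Consider the least absolute deviation and support vector regression problems
of \citet[Sec.~3.2]{Nguyen}. Here $\bm{X}=(Y,W_1,\dots,W_m)$ and, for a
fixed $\epsilon\ge0$,
\[
\ell_k(\bm{X};\bm{\theta})
=\max\Bigl\{0,\Bigl|Y-\sum_{j=1}^k\theta_jW_j\Bigr|-\epsilon\Bigr\}.
\]
Take $\mathbb{T}_k=[-b,b]^k$, and suppose that $\E Y^2<\infty$ and
$\E W_j^2\le1$ for all $j$. Then A1 and A2 hold with
$\mathfrak{C}_k(\bm{X})=\sum_{j\le k}|W_j|$. We have $q_k=k$, $D_k=2b$,
$\sigma_k\le k$ and $s_k\le(\E Y^2)^{1/2}+bk$. Thus (\ref{eq:finite})
applies with
\[
M_k\le4bk^2+bk+(\E Y^2)^{1/2},
\]
whether or not the risks have unique minimisers.

\section{Discussion}\label{sec:discussion}

Consistency of PanIC depends on the size of $V_{k,n}-r_k^*$ and not on its
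limit law, and bisection bounds that size directly. The proof also applies
when the norm in A2 is raised to a power $a\in(0,1)$. One replaces each
diameter by its $a$th power, so that $2q_kD_k$ becomes
$q_kD_k^a/(1-2^{-a})$. Such H\"older conditions are treated through chaining
by \citet{Oliveira}.

We have not tried to optimise the dependence of $M_k$ on the dimension, for
which entropy and contraction methods can do better. The two companion
results of \citet{Nguyen}, on BIC-like penalties and on almost sure
consistency, have different assumptions and are not considered here.

\section*{Appendix}

\subsection*{Technical results}

Let $Z$ be a square integrable function of $\bm{X}_1,\dots,\bm{X}_n$, and
let $Z_i$ be its value when $\bm{X}_i$ is replaced by a copy $\bm{X}_i'$
that is independent of the sample. Then
\begin{equation}\label{eq:ES}
\Var Z\le\sum_{i=1}^n\E\{(Z-Z_i)^2\}.
\end{equation}
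This is the Efron--Stein inequality without its factor $1/2$, and it has the
following standard proof (cf.\ \citealp[Sec.~3.1]{BLM}). Write $\E_i$ for
expectation given $\bm{X}_1,\dots,\bm{X}_i$, with $\E_0=\E$. By
independence, $\E_i(Z-Z_i)=\E_iZ-\E_{i-1}Z$. These martingale differences
are orthogonal and sum to $Z-\E Z$, so
$\Var Z=\sum_i\E[\{\E_i(Z-Z_i)\}^2]$, and Jensen's inequality gives
(\ref{eq:ES}).

\subsection*{Proofs}

\subsubsection*{Proof of Lemma \ref{lem:mean}}

Fix $n$ and $k$, and drop the subscript $k$. For nonempty compact
$S\subset\mathbb{T}$, put
\[
V(S)=\min_{\bm{\theta}\in S}R_n(\bm{\theta})
\quad\text{and}\quad v(S)=\E V(S).
\]

\emph{One cut.} Let $S=A\cup B$ have diameter at most $\delta$, where
$A,B\subset\mathbb{T}$ are nonempty and compact. We claim that
\begin{equation}\label{eq:cut}
\min\{v(A),v(B)\}\le v(S)+\frac{\sigma\delta}{\sqrt n}.
\end{equation}
Set $Z=V(A)-V(B)$. Replacing $\bm{X}_i$ by $\bm{X}_i'$ adds the function
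$g=\{\ell(\bm{X}_i';\cdot)-\ell(\bm{X}_i;\cdot)\}/n$ to $R_n$. The resulting
changes in $V(A)$ and $V(B)$ both lie in $[\min_Sg,\max_Sg]$. Hence, by A2,
\[
|Z-Z_i|\le\max_Sg-\min_Sg
\le\frac{\delta}{n}\{\mathfrak{C}(\bm{X}_i)+\mathfrak{C}(\bm{X}_i')\},
\]
and (\ref{eq:ES}) gives $\Var Z\le4\sigma^2\delta^2/n$. Since
$V(S)=\min\{V(A),V(B)\}$ and $\min\{x,y\}=(x+y-|x-y|)/2$, we obtain
\[
\min\{v(A),v(B)\}-v(S)=\frac{\E|Z|-|\E Z|}{2}
\le\frac{\sqrt{\Var Z}}{2}\le\frac{\sigma\delta}{\sqrt n},
\]
as claimed.

\emph{Repeated cuts.} Start with a closed axis-parallel cube
$Q_0\supset\mathbb{T}$ of side $D$. Given the box $Q_j$, bisect one of its
longest sides to obtain two closed boxes. Among those that meet
$\mathbb{T}$, let $Q_{j+1}$ be one whose intersection with $\mathbb{T}$ has
the least value of $v$. The sets $S_j=Q_j\cap\mathbb{T}$ are nonempty,
compact and \emph{nonrandom}. Each round of $q$ cuts halves every side, so
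$S_j$ has diameter at most $\delta_j=2^{-\lfloor j/q\rfloor}D$, where
$\sum_{j\ge0}\delta_j=2qD$. Furthermore,
\[
v(S_{j+1})\le v(S_j)+\frac{\sigma\delta_j}{\sqrt n}.
\]
This is (\ref{eq:cut}) if both halves meet $\mathbb{T}$, and otherwise
$S_{j+1}=S_j$.

Fix any $\bm{\theta}_j\in S_j$. By A2,
$R_n(\bm{\theta}_j)\le V(S_j)+\delta_jn^{-1}\sum_i\mathfrak{C}(\bm{X}_i)$.
Taking expectations and adding up the costs of the cuts,
\[
r^*\le r(\bm{\theta}_j)\le v(S_j)+\sigma\delta_j
\le v(\mathbb{T})+\frac{2qD\sigma}{\sqrt n}+\sigma\delta_j.
\]
Letting $j\to\infty$ yields $r^*-v(\mathbb{T})\le2qD\sigma/\sqrt n$.

Finally, $R_n(\bm{\theta}^*)$ is at least $V(\mathbb{T})$, and it has mean
$r^*$ and variance $s^2/n$. Therefore
\[
\E|V(\mathbb{T})-r^*|
\le\E\{R_n(\bm{\theta}^*)-V(\mathbb{T})\}+\E|R_n(\bm{\theta}^*)-r^*|
\le\frac{2qD\sigma+s}{\sqrt n},
\]
which proves the lemma.\qed

\subsubsection*{Proof of Theorem \ref{thm:main}}

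Fix $k\ne k^*$ and let
$\Delta_{k,n}=(V_{k,n}+P_{k,n})-(V_{k^*,n}+P_{k^*,n})$. By
Lemma~\ref{lem:mean} and Markov's inequality,
\[
\Delta_{k,n}=(r_k^*-r_{k^*}^*)+(P_{k,n}-P_{k^*,n})+O_{\Pr}(n^{-1/2}).
\]
If $k<k^*$, the first term is a positive constant, by the definition of
$k^*$, and the rest tends to zero in probability, by B1. If $k>k^*$, the
first term is nonnegative, so $\sqrt n\,\Delta_{k,n}\to\infty$ in
probability, by B2. In both cases $\Pr(\Delta_{k,n}\le0)\to0$, and hence
\[
\Pr(\hat K_n\ne k^*)\le\sum_{k\ne k^*}\Pr(\Delta_{k,n}\le0)
\longrightarrow0,
\]
which is (\ref{eq:consistent}).\qed

\end{document}
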